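# Near-Tight Accuracy Bounds for Federated Learning under a Prescribed Participation Schedule

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fu and Ku plan UAV-assisted federated learning (FL) with an accuracy bound that sees the participation schedule only through its squared aggregation weights. We show that this bound fails for general schedules, and we replace it. The new bounds depend on an explicit sliding-window energy of the participation imbalance. They hold for the last model, allow multiple local updates, and need neither bounded gradients nor uniformly bounded gradient dissimilarity. We also prove a lower bound for each individual schedule. Consequently, for every schedule, either the worst-case squared distance to the optimum is within logarithmic factors of what a single user guarantees alone, or worse, or our formulas determine the worst-case floors of both distance and loss. The remaining gap is polylogarithmic in the condition number and independent of all other parameters.

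## I. Introduction

When an unmanned aerial vehicle (UAV) acts as an FL server, its route and energy budget decide which users (UEs) can upload in each time slot. Participation is therefore planned rather than sampled. The planner needs to know how much accuracy a given schedule costs. Fu and Ku [1] address this question for strongly convex smooth losses and use their bound as a design constraint.

Existing theory answers the question only in part. Full participation is studied, with upper and lower bounds, in [2]–[5]. The analyses in [6], [7] allow biased participation at the price of a nonvanishing error term, and [8] treats cyclic participation. The closest works are those of Wang and Ji [9], Lu et al. [10], and Koloskova et al. [11], which allow general schedules or data orders. They give upper bounds through the largest accumulated gradient error over windows. For cyclic and shuffled orders, [12] bounds the distance to the optimum through partial sums of gradients, [13] bounds the last-iterate loss, and [14] constructs hard cyclic instances. To our knowledge, no earlier bound for this algorithm is matched by a lower bound schedule by schedule.

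This paper provides such a pair of bounds. The relevant quantity is the sum of squared imbalances over all sliding windows of a given length, divided by that length and maximized over lengths. Theorems 1 and 2 bound the loss and the distance by this quantity. Theorem 3 shows, for each schedule, that a two-dimensional problem attains it up to a logarithm. On simple schedules, the result improves on both single-window and partial-sum estimates by the square root of the condition number, up to logarithms.

## II. System Model and Problem Formulation

### A. FL Model

There are $K\ge2$ UEs, indexed by $\mathcal K$, with losses $f_k$. The global loss is $f_G=\frac1K\sum_kf_k$. (The sum used in [1] has the same minimizer.) We write $\mathbf w^*$ and $\mathbf w_k^*$ for the minimizers of $f_G$ and $f_k$.

A *schedule* is a deterministic sequence of probability vectors $(q_k[n])_{k\in\mathcal K}$, $n\ge1$. In [1], $q_k[n]=a_k[n]D_k/\sum_ja_j[n]D_j$, where $a_k[n]$ indicates participation and $D_k$ is the data volume. Slot $n$ has two steps.

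*1) Local update.* Starting from $\mathbf w_k^{n,0}=\mathbf w_{n-1}$, UE $k$ draws samples $s_k^{n,i}$ and computes
$$\mathbf w_k^{n,i+1}=\mathbf w_k^{n,i}-\eta\nabla f_k(\mathbf w_k^{n,i},s_k^{n,i}),\qquad 0\le i<I.$$

*2) Global aggregation.* The server forms $\mathbf w_n=\sum_kq_k[n]\mathbf w_k^{n,I}$.

Thus $\mathbf w_n$ is the model $\bar{\mathbf w}^{nI}$ analyzed in [1]. Throughout, $\eta\le1/(2L)$ and the following assumptions hold.

**Assumption 1.** Each $f_k$ is $\mu$-strongly convex and $L$-smooth.

**Assumption 2.** Samples are independent across UEs and updates. Stochastic gradients are unbiased, with variance at most $\epsilon_v^2$.

**Assumption 3.** For some $\epsilon_w>0$, $\|\mathbf w_k^*-\mathbf w^*\|^2\le\epsilon_w$ for all $k$.

We write $X\lesssim Y$ if $X\le CY$ for an absolute constant $C$, and $X\asymp Y$ if this holds in both directions. Intervals are intervals of integers. Put
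$$\kappa=\frac L\mu,\qquad \ell=1+\ln\kappa,\qquad \omega=1-\eta\mu,\qquad \tau=\eta I,\qquad \alpha=\eta L(I-1).$$

### B. Problem Formulation

Theorem 1 of [1] also assumes that stochastic gradients have second moment at most $\epsilon_s^2$. For every schedule, it asserts a loss bound whose limit is at most of order
$$\kappa\eta\Big(I^2\epsilon_s^2+L^2\epsilon_w+\epsilon_v^2\sup_n\sum_kq_k[n]^2\Big).\tag{1}$$

**Remark 1.** This assertion is false in general, because of the known bias of uneven participation [6], [9]. Take $f_k(w)=\frac12(w-c_k)^2$ with $(c_1,c_2,c_3)=(1,1,-2)$, equal data volumes, exact gradients, $I=1$, and $w_0=w^*=0$. Let all UEs participate for finitely many slots, after which UE 3 leaves. The hypotheses of [1] hold with $\mu=1$, $L=3$, $\epsilon_s=3$, and $\epsilon_w=4$. Yet $w_n\to1$ for every $\eta$, while (1) tends to zero with $\eta$. The proof in [1, Appendix C] uses $f_k(\bar{\mathbf w})\ge f_k(\mathbf w^*)$, which need not hold.

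Our problem is to find the correct worst-case error of each schedule.

## III. Schedule-Dependent Accuracy Bounds

### A. Imbalance Energy

Two numbers of slots matter:
$$h=\lceil1/(\tau L)\rceil,\qquad M=2\lceil1/(\tau\mu)\rceil.$$
For a group $A\subseteq\mathcal K$ and an interval $J$, define the imbalance
$$s_A(J)=\sum_{n\in J}\sum_{k\in A}\big(q_k[n]-1/K\big).$$
The *imbalance energy* of an interval $W$ is
$$\mathcal Q(W)=\sup_{m\ge1}\ \max_{A\subseteq\mathcal K}\ \frac1{\max(m,h)}\sum_{a\in\mathbb Z}s_A\big(W\cap(a,a+m]\big)^2.\tag{2}$$
The heterogeneity and noise coefficients of $W$ are
$$\mathcal H(W)=(\tau L)^2\mathcal Q(W)+\tau L|W|\alpha^2,$$
$$\mathcal V(W)=\eta^2I\sum_{n\in W}\Big(\sum_kq_k[n]^2+\min(1,\alpha)\Big).$$

Let $c_0\le1/24$ be a small positive absolute constant, fixed in the proofs. We call $W$ *admissible* if $|W|\le M$ and
$$\alpha\le c_0,\qquad \tau L|s_A(J)|\le c_0/\ell^2\quad\text{for all $A$ and all intervals $J\subseteq W$}.\tag{3}$$
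This requires no periodicity and no lower bound on any weight. Corollary 1 shows that it is necessary for high accuracy. When $\alpha\le c_0$, we have
$$\tau L\le\tfrac12,\qquad 1\le\tau Lh\le\tfrac32,\qquad 2\le\tau\mu M\le3,\qquad 2h\le M\le3\kappa h.\tag{4}$$

### B. Upper Bounds

For a horizon $N$, write $W_m=(N-m,N]$.

**Theorem 1.** *Let $N\ge M$, let $W_M$ be admissible, and put $\Xi=\max_{N-M\le n<N}\mathbb E\|\mathbf w_n-\mathbf w^*\|^2$. Then*
$$\mathbb E[f_G(\mathbf w_N)-f_G(\mathbf w^*)]\lesssim\mu\,\Xi+\ell\max_{h\le m\le M}\frac{\ell^2(\epsilon_w+\Xi)\mathcal H(W_m)+\epsilon_v^2\mathcal V(W_m)}{\tau m}.\tag{5}$$

*Proof.* The proof is in Appendix A. ∎

The next theorem bounds $\Xi$ and applies to every schedule.

**Theorem 2.** *Partition $(0,N]$ into intervals $V_j=(n_{j-1},n_j]$. Put $H_j=\min\{\kappa,\ell^2\mathcal H(V_j)\}$ if $V_j$ is admissible, and $H_j=\kappa$ otherwise. Then*
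$$\begin{aligned}\mathbb E\|\mathbf w_N-\mathbf w^*\|^2\lesssim{}&\omega^{2NI}\,\mathbb E\|\mathbf w_0-\mathbf w^*\|^2+\epsilon_w\Big(\sum_j\omega^{(N-n_j)I}\sqrt{H_j}\Big)^2\\&+\epsilon_v^2\sum_j\omega^{2(N-n_j)I}\mathcal V(V_j).\end{aligned}\tag{6}$$

*Proof.* The proof is in Appendix B. ∎

Both $\sqrt{\mathcal H}$ and $\mathcal V$ are convex in the weights, and (3) is a system of linear inequalities in them. Hence (3) and (6), with $\ell^2\mathcal H(V_j)$ in place of $H_j$, give an accuracy constraint that is convex in the weights.

### C. Lower Bounds

Call an infinite schedule *eventually admissible* if all sufficiently late intervals of $M$ slots are admissible.

**Theorem 3.** *Let $\kappa\ge2$ and $\alpha\le c_0$. Fix any schedule and any interval $W=(a,a']$ with $h\le|W|\le M$. There are a problem on $\mathbb R^2$ satisfying Assumptions 1–3, with $\mathbf w_0=\mathbf w^*$, and an index $n\in[a,a']$ such that*
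$$\mathbb E\|\mathbf w_n-\mathbf w^*\|^2\gtrsim X,\qquad \mathbb E[f_G(\mathbf w_n)-f_G(\mathbf w^*)]\gtrsim\frac X{\tau|W|},$$
*where*
$$X=\epsilon_w\min\{1,\mathcal H(W)/\ell\}+\epsilon_v^2\mathcal V(W).$$
*If the schedule is eventually admissible and $W$ is sufficiently late, the minimum may be replaced by $\mathcal H(W)/\ell$.*

*Proof.* The proof is in Appendix D. ∎

The losses in this construction differ only by linear terms. Assuming equal Hessians would therefore not remove the lower bound.

For an infinite schedule, define the worst-case floors
$$\mathcal D=\limsup_{n}\ \sup\ \mathbb E\|\mathbf w_n-\mathbf w^*\|^2,\qquad \mathcal F=\limsup_n\ \sup\ \mathbb E[f_G(\mathbf w_n)-f_G(\mathbf w^*)].$$
The suprema range over all problems, in any dimension, that satisfy Assumptions 1–3 and have $\mathbf w_0=\mathbf w^*$. With $\mathcal B=\epsilon_w\mathcal H+\epsilon_v^2\mathcal V$, define their explicit counterparts
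$$\mathcal D_0=\limsup_N\mathcal B(W_M),\qquad\mathcal F_0=\limsup_N\max_{h\le m\le M}\frac{\mathcal B(W_m)}{\tau m}.$$

**Corollary 1.** *Let $\kappa\ge2$. If the schedule is eventually admissible, then*
$$\frac{\mathcal D_0}{\ell}\lesssim\mathcal D\lesssim\ell^2\mathcal D_0,\qquad\frac{\mathcal F_0}{\ell}\lesssim\mathcal F\lesssim\ell^3\Big(1+\frac{\mathcal D}{\epsilon_w}\Big)\mathcal F_0.$$
*Otherwise, $\mathcal D\gtrsim\epsilon_w/\ell^4$.*

*Proof.* The proof is in Appendix E. ∎

Any UE reaches squared distance at most $\epsilon_w$ by minimizing its own loss. Corollary 1 thus determines both floors, up to powers of $\ell$, for every schedule that improves on this by a factor $C\ell^4$.

## IV. Comparison with Existing Bounds

### A. Full Participation

With uniform weights and $\alpha\le c_0$, we have $\mathcal Q=0$ and
$$\mathcal F_0=L\alpha^2\epsilon_w+\eta\epsilon_v^2(1/K+\alpha).$$
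These are the known orders for local SGD [2]. Compared with (1), the prefactor $\kappa$ and the term $\epsilon_s$ disappear, and the heterogeneity term is quadratic in $\eta$.

### B. Alternating Weights

Let $K=2$, $I=1$, $\epsilon_v=0$, and $G=L\sqrt{\epsilon_w}$. Let $q_1[n]=\frac12\pm\varepsilon$, with the sign changing every $T_0\le M/2$ slots. Such weights arise when data volumes vary by slot, as in the relaxed design of [1]. Put $t=\tau T_0$, and take $\varepsilon$ small enough that (3) holds and $\mathcal D\le\epsilon_w$.

Since $|s_A(J)|\le\varepsilon\min(|J|,T_0)$, we have $\mathcal Q(W)\lesssim\varepsilon^2|W|T_0^2/\max(T_0,h)$ whenever $|W|\ge h$. For $|W|=M$, the choice $m=\lceil T_0/2\rceil$ attains this order. Hence
$$\mathcal F_0\asymp\mu\mathcal D_0\asymp\varepsilon^2G^2\,t\min(1,Lt).$$

The statistic $\sum_kq_k[n]^2$ in (1) does not depend on $t$ at all. A single-window estimate of the type in [11], combined with strong convexity, gives squared distance $\varepsilon^2G^2\min(1,Lt)^2/\mu^2$. A partial-sum estimate of the type in [12] gives $\kappa\varepsilon^2G^2t^2$. At $t\asymp(\mu L)^{-1/2}$, both exceed $\mathcal D_0$ by a factor of order $\sqrt\kappa$.

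## V. Conclusion

The accuracy cost of a planned schedule is governed by the imbalance energy (2). This corrects the theorem of [1], removes its bounded-gradient assumption, and gives bounds that match for individual schedules. We have not determined the exact powers of $\ell$, the floors of schedules that are not eventually admissible, or the loss floor when $\mathcal D\gg\epsilon_w$. Our worst case is taken after the schedule is fixed, so a random schedule may do better on a problem chosen independently of it.

## Appendix A: Proof of Theorem 1

Both upper bounds rest on the following lemma, in which slots are renumbered to start at 1.

**Lemma 1.** *Let $W=(0,T]$ be admissible, and let $\mathbf w_0$ and $\mathbf z$ be deterministic. Put*
$$r_0=\|\mathbf w_0-\mathbf z\|,\qquad\chi=\tau T\|\nabla f_G(\mathbf z)\|,$$
$$B=\ell^2(\epsilon_w+\|\mathbf z-\mathbf w^*\|^2)\mathcal H(W)+\epsilon_v^2\mathcal V(W).$$
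*Then*
$$\mathbb E\|\mathbf w_T-\mathbf z\|^2\lesssim r_0^2+\chi^2+B.\tag{A.1}$$
*If $T\ge h$, then also*
$$\tau\sum_{n=1}^T\mathbb E[f_G(\mathbf w_n)-f_G(\mathbf z)]\le\tfrac34r_0^2+\tfrac14\chi^2+CB.\tag{A.2}$$

*Proof.* The proof is in Appendix C. ∎

We combine the lemma with the suffix-averaging argument of Shamir and Zhang [15]. Let $\Omega$ be the maximum in (5), and put
$$F_n=\mathbb E f_G(\mathbf w_n)-f_G(\mathbf w^*),\qquad\bar F_m=\frac1m\sum_{n\in W_m}F_n.$$
Each application of Lemma 1 is conditional on the model at the start of the interval. First, (A.2) on $W_M$ with $\mathbf z=\mathbf w^*$ gives $\bar F_M\lesssim\mu\Xi+\Omega$.

Next, for $h\le m<M$, let $\mathbf z$ minimize $f_G(\cdot)+\|\cdot-\mathbf w_{N-m}\|^2/(2\tau m)$. Then $\mathbf w_{N-m}-\mathbf z=\tau m\nabla f_G(\mathbf z)$, so $\chi=r_0$. Convexity gives
$$\|\mathbf z-\mathbf w^*\|\le\|\mathbf w_{N-m}-\mathbf w^*\|,\qquad f_G(\mathbf z)+\frac{r_0^2}{\tau m}\le f_G(\mathbf w_{N-m}).$$
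Thus (A.2) yields $\bar F_m\le F_{N-m}+C\Omega$. Since $(m+1)\bar F_{m+1}=m\bar F_m+F_{N-m}$, we obtain $\bar F_m\le\bar F_{m+1}+C\Omega/(m+1)$. Summing and using (4),
$$\bar F_{2h}\lesssim\mu\Xi+\ell\,\Omega.$$

Finally, some $n\in(N-2h,N-h]$ has $F_n\le2\bar F_{2h}$. Apply (A.1) on $(n,N]$ with $\mathbf z=\mathbf w_n$. Since $\tau(N-n)\le3/L$ and $\mathbb E\|\nabla f_G(\mathbf w_n)\|^2\le2LF_n$, we get $L\,\mathbb E\|\mathbf w_N-\mathbf w_n\|^2\lesssim F_n+\Omega$. Smoothness gives $F_N\le2F_n+L\,\mathbb E\|\mathbf w_N-\mathbf w_n\|^2$, which proves (5). ∎

## Appendix B: Proof of Theorem 2

Let $\hat{\mathbf w}_n$ be the run with exact gradients started from $\mathbf w_0$. An exact gradient step is $\omega$-Lipschitz. Hence the exact map $\mathcal T_j$ of the slots in $V_j$ satisfies
$$\|\hat{\mathbf w}_{n_j}-\mathbf w^*\|\le\omega^{I|V_j|}\|\hat{\mathbf w}_{n_{j-1}}-\mathbf w^*\|+\|\mathcal T_j(\mathbf w^*)-\mathbf w^*\|.\tag{B.1}$$
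One exact step $\mathbf w\mapsto\mathbf w^+$ of UE $k$ obeys
$$\begin{aligned}\|\mathbf w^+-\mathbf w^*\|^2&\le\omega\|\mathbf w-\mathbf w^*\|^2-2\eta[f_k(\mathbf w)-f_k(\mathbf w^*)]+2\eta^2L[f_k(\mathbf w)-f_k(\mathbf w_k^*)]\\&\le\omega\|\mathbf w-\mathbf w^*\|^2+\eta L\epsilon_w.\end{aligned}$$
So the ball of squared radius $\kappa\epsilon_w$ about $\mathbf w^*$ is invariant. Together with (A.1) for $\mathbf z=\mathbf w^*$ and $\epsilon_v=0$, this bounds the last term of (B.1) by $C\sqrt{\epsilon_wH_j}$. Unrolling (B.1) gives the first two terms of (6).

For the noise term, condition on everything before slot $n$ and fix a UE. Let $\mathbf e^i$ be the difference between its local models in the two runs, and let $\bar{\mathbf e}^i=\mathbb E\mathbf e^i$. A nonexpansive map does not increase variance, so $\mathbb E\|\mathbf e^i-\bar{\mathbf e}^i\|^2\le i\eta^2\epsilon_v^2$.

Write the difference of the exact gradients as $\mu\mathbf e^i+\mathbf v^i$. Cocoercivity gives $\langle\mathbf v^i,\mathbf e^i\rangle\ge\|\mathbf v^i\|^2/L$, and therefore
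$$\mathbb E\langle\mathbf v^i,\bar{\mathbf e}^i\rangle\ge\frac{\mathbb E\|\mathbf v^i\|^2}{2L}-\frac L2\,i\eta^2\epsilon_v^2.$$
Since $\bar{\mathbf e}^{i+1}=\omega\bar{\mathbf e}^i-\eta\mathbb E\mathbf v^i$ and $\eta L\le\omega$, it follows that
$$\|\bar{\mathbf e}^{i+1}\|^2\le\omega^2\|\bar{\mathbf e}^i\|^2+\alpha\eta^2\epsilon_v^2\qquad(i<I).$$
Contraction also gives $\|\bar{\mathbf e}^I\|^2\le\mathbb E\|\mathbf e^I\|^2\le\omega^{2I}\|\mathbf e^0\|^2+I\eta^2\epsilon_v^2$.

By independence, the aggregate has conditional variance at most $I\eta^2\epsilon_v^2\sum_kq_k[n]^2$. Applying Jensen's inequality to its conditional mean, we obtain
$$\mathbb E\|\mathbf w_n-\hat{\mathbf w}_n\|^2\le\omega^{2I}\mathbb E\|\mathbf w_{n-1}-\hat{\mathbf w}_{n-1}\|^2+\epsilon_v^2\mathcal V(\{n\}).$$
Unrolling gives the last term of (6). ∎

## Appendix C: Proof of Lemma 1

The imbalance can raise the error only through its correlation with the motion of the iterates. We bound this correlation scale by scale, and then bound the motion by the error itself.

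Write $\|X\|_{\mathbb E}=(\mathbb E\|X\|^2)^{1/2}$ and $J_a=(a,a+m]$. For a sequence $\mathbf b$, write $\mathbf b(J)=\sum_{n\in J}\mathbf b_n$. Sums over $a$ range over $\mathbb Z$. Hidden constants in this appendix do not depend on $c_0$.

Put $\mathbf g=\nabla f_G(\mathbf z)$ and $\mathbf g_k=\nabla f_k(\mathbf z)$, so that $\|\mathbf g_k\|\le G:=L(\sqrt{\epsilon_w}+\|\mathbf z-\mathbf w^*\|)$. Define
$$\phi_k(\mathbf w)=f_k(\mathbf w)-f_k(\mathbf z)-\langle\mathbf g_k,\mathbf w-\mathbf z\rangle,\qquad\phi=\frac1K\sum_k\phi_k.$$
These functions are nonnegative, convex, and $L$-smooth. Hence $\|\nabla\phi_k\|^2\le2L\phi_k$, and with $d=\|\mathbf w'-\mathbf w\|$,
$$|\phi_k(\mathbf w')-\phi_k(\mathbf w)|\le\sqrt{2L\phi_k(\mathbf w)}\,d+\tfrac L2d^2\le\phi_k(\mathbf w)+Ld^2.\tag{C.1}$$
The same holds for $\phi$.

### 1) Smoothing the imbalance

Let $\delta_{k,n}=\tau(q_k[n]-1/K)$ on $W$, and zero elsewhere. Put $\mathbf b_n=\sum_k\delta_{k,n}\mathbf g_k$ and $\beta^2=\tau^2G^2\mathcal Q(W)$. Then $\ell^2\beta^2\le2B$.

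We use the positive semidefinite Grothendieck inequality [16]: if $Q\succeq0$ and $\|\mathbf v_k\|\le1$, then
$$\sum_{j,k}Q_{jk}\langle\mathbf v_j,\mathbf v_k\rangle\le\frac\pi2\max_{\sigma\in\{\pm1\}^K}\sigma^TQ\sigma.$$
Take $Q_{jk}=\sum_a\delta_j(J_a)\delta_k(J_a)$. If $A=\{k:\sigma_k=1\}$, then $\sum_k\sigma_k\delta_k(J)=2\tau s_A(W\cap J)$. Thus, for every $m$,
$$\sum_a\|\mathbf b(J_a)\|^2\le2\pi\max(m,h)\beta^2.\tag{C.2}$$

Define $\tilde{\mathbf b}_n=\frac1h\mathbf b((n-h,n])$, $\mathbf c_n=\tilde{\mathbf b}_n1_W(n)$, and
$$\mathbf e_n=\sum_{j\le n}(\mathbf b_j-\tilde{\mathbf b}_j)=\frac1h\sum_{j=0}^{h-1}\mathbf b((n-j,n]).$$
Note that $\mathbf e_0=0$ and $\mathbf b((T-j,T])=\mathbf b((T-j,T-j+h])$ for $j<h$. Jensen's inequality and (C.2) give
$$\sum_n\|\mathbf e_n\|^2\lesssim h\beta^2,\qquad\|\mathbf e_T\|\lesssim\beta,\qquad\sum_n\|\tilde{\mathbf b}_n\|^2\lesssim\beta^2/h.\tag{C.3}$$
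Moreover,
$$\frac1m\sum_a\|\mathbf c(J_a)\|^2\lesssim\beta^2\min(1,m/h).\tag{C.4}$$
For $m\le h$, this follows from (C.3) and Cauchy–Schwarz. For $m>h$, the sequence $\tilde{\mathbf b}$ obeys (C.2), being an average of shifts of $\mathbf b$. The difference $\tilde{\mathbf b}-\mathbf c$ has fewer than $h$ nonzero terms, so (C.3) gives $\sum_n\|\tilde{\mathbf b}_n-\mathbf c_n\|\lesssim\beta$. Now use $\frac1m\sum_a\|\mathbf v(J_a)\|^2\le(\sum_n\|\mathbf v_n\|)^2$, which holds for any sequence $\mathbf v$.

### 2) One-slot inequality

Following the perturbed-iterate method [17], put $\mathbf u_n=\mathbf w_n+\mathbf e_n$. For $n\in W$,
$$\mathbf u_n-\mathbf u_{n-1}=-\tau\mathbf g-\mathbf c_n-\eta\sum_k\sum_{i<I}q_k[n]\nabla\phi_k(\mathbf w_k^{n,i})-\boldsymbol\xi_n.$$
The noise $\boldsymbol\xi_n$ is centered given the earlier slots, and $\|\boldsymbol\xi_n\|_{\mathbb E}^2\le\eta^2I\epsilon_v^2\sum_kq_k[n]^2$. For $n\in W$, define
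$$\psi_n(\mathbf w)=\langle\mathbf c_n,\mathbf w-\mathbf z\rangle+\sum_k\delta_{k,n}\phi_k(\mathbf w),$$
$$\Psi_n(\mathbf w)=\langle\tau\mathbf g+\mathbf c_n,\mathbf w-\mathbf z\rangle+\tau\sum_kq_k[n]\phi_k(\mathbf w)=\tau[f_G(\mathbf w)-f_G(\mathbf z)]+\psi_n(\mathbf w).$$
Set $\psi_n=0$ outside $W$.

Let $\mathbf y$ be determined by the slots before $n$. We use the three relations
$$\tfrac12\|\mathbf u_n-\mathbf y\|^2=\tfrac12\|\mathbf u_{n-1}-\mathbf y\|^2-\tfrac12\|\mathbf u_n-\mathbf u_{n-1}\|^2+\langle\mathbf u_n-\mathbf u_{n-1},\mathbf u_n-\mathbf y\rangle,$$
$$\langle\nabla\phi_k(\mathbf w),\mathbf u_n-\mathbf y\rangle\ge\phi_k(\mathbf u_n)-\phi_k(\mathbf y)-\tfrac{3L}4\|\mathbf u_n-\mathbf u_{n-1}\|^2-\tfrac{3L}2\|\mathbf u_{n-1}-\mathbf w\|^2,$$
$$-\mathbb E\langle\boldsymbol\xi_n,\mathbf u_n-\mathbf y\rangle\le\tfrac18\|\mathbf u_n-\mathbf u_{n-1}\|_{\mathbb E}^2+2\|\boldsymbol\xi_n\|_{\mathbb E}^2.$$
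The second is the inexact-gradient inequality of [18]. It follows from convexity and smoothness at $\mathbf w$, after splitting the error $\frac L2\|\mathbf u_n-\mathbf w\|^2$. Since $\tau L\le\frac12$, the total coefficient of $\|\mathbf u_n-\mathbf u_{n-1}\|_{\mathbb E}^2$ is nonpositive. Hence
$$\tfrac12\|\mathbf u_n-\mathbf y\|_{\mathbb E}^2+\mathbb E[\Psi_n(\mathbf u_n)-\Psi_n(\mathbf y)]\le\tfrac12\|\mathbf u_{n-1}-\mathbf y\|_{\mathbb E}^2+E_n,$$
where
$$E_n=2\|\boldsymbol\xi_n\|_{\mathbb E}^2+\tfrac32\eta L\sum_k\sum_{i<I}q_k[n]\|\mathbf u_{n-1}-\mathbf w_k^{n,i}\|_{\mathbb E}^2.$$

Set $\mathbf y_a=\mathbf z$ for $a\le0$, and $\mathbf y_a=\mathbf u_{\min(a,T)}$ for $a\ge1$. Put $E'_n=E_n+\frac12r_0^2\,1_{\{n=1\}}$. Telescoping gives, for all integers $a<a'$,
$$\tfrac12\|\mathbf y_{a'}-\mathbf y_a\|_{\mathbb E}^2\le\sum_{n\in W\cap(a,a']}\Big(\mathbb E[\Psi_n(\mathbf y_a)-\Psi_n(\mathbf y_n)]+E_n'\Big).\tag{C.5}$$

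From now on, $m$ is a power of two. Let $m_*$ be the power of two in $[T,2T)$, and define
$$R_m^2=\frac1m\sum_a\|\mathbf y_{a+m}-\mathbf y_a\|_{\mathbb E}^2,\qquad R=\max_{m\le m_*}R_m,$$
$$P=\tau\sum_{n\in W}\mathbb E\phi(\mathbf u_n),\qquad\Delta_n=\tau\sum_kq_k[n]\mathbb E\phi_k(\mathbf u_n),\qquad\Delta=\sum_{n\in W}\Delta_n,$$
$$U^2=R^2+P+\Delta+r_0^2+\chi^2+B.$$
All of these are finite.

Compare a local run with the exact run from the same point. Nonexpansiveness of the gradient step gives, for $i<I$,
$$\|\mathbf w_k^{n,i}-\mathbf w_{n-1}\|_{\mathbb E}\le\eta(I-1)\|\nabla f_k(\mathbf w_{n-1})\|_{\mathbb E}+\eta\sqrt{I-1}\,\epsilon_v.$$
We also have
$$\|\nabla f_k(\mathbf w_{n-1})\|\le G+\sqrt{2L\phi_k(\mathbf u_n)}+L\|\mathbf u_n-\mathbf u_{n-1}\|+L\|\mathbf e_{n-1}\|$$
and $\sum_{n\in W}\|\mathbf u_n-\mathbf u_{n-1}\|_{\mathbb E}^2\le2R^2+2r_0^2$. With (C.3) and (4), these bounds give
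$$E:=\sum_{n\in W}E_n\lesssim\epsilon_v^2\mathcal V(W)+\beta^2+\frac{\tau T\alpha^2G^2}L+\alpha^2U^2\lesssim B+c_0^2U^2.\tag{C.6}$$

### 3) Maximal increments

Put $o_m(a)=\max_{0\le j\le m}\|\mathbf y_{a+j}-\mathbf y_a\|_{\mathbb E}$ and $O_m^2=\frac1m\sum_ao_m(a)^2$. By (C.5) and (C.1),
$$\tfrac12o_m(a)^2\le\sum_{n\in W\cap J_a}\Big(\|\tau\mathbf g+\mathbf c_n\|\,o_m(a)+\Delta_n+\tau L\,o_m(a)^2+E'_n\Big).$$
If $\tau Lm\le\frac14$, we can absorb the terms in $o_m(a)$ and sum over $a$. This gives
$$O_m^2\lesssim\chi^2+m\sum_n\|\mathbf c_n\|^2+\Delta+E+r_0^2\lesssim U^2.$$
Also $O_1=R_1\le U$ in all cases. Next,
$$o_{2m}(a)\le\|\mathbf y_{a+m}-\mathbf y_a\|_{\mathbb E}+\big(o_m(a)^2+o_m(a+m)^2\big)^{1/2},$$
so Minkowski's inequality gives $O_{2m}\le O_m+R_m$. By (4), $O(\ell)$ further doublings reach $m_*$. Therefore
$$O_m\lesssim\ell\,U\qquad(m\le m_*).\tag{C.7}$$

### 4) Summation over scales

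This step is a discrete form of Young integration in Besov spaces; see [19]. Define
$$Y(a,a')=\sum_{a<n\le a'}\mathbb E[\psi_n(\mathbf y_n)-\psi_n(\mathbf y_a)],\qquad\bar Y_m=\frac1m\sum_aY(a,a+m).$$
Splitting each interval of length $2m$ at its midpoint gives the identity
$$\bar Y_{2m}-\bar Y_m=\frac1{2m}\sum_a\mathbb E\Big[\langle\mathbf c(J_a),\mathbf y_a-\mathbf y_{a-m}\rangle+\sum_k\delta_k(J_a)\big(\phi_k(\mathbf y_a)-\phi_k(\mathbf y_{a-m})\big)\Big].\tag{C.8}$$
Let $m\le m_*$. By (C.4), the first part is at most $C\beta\min(1,\sqrt{m/h})\,U$ in absolute value.

For the second part, put
$$\gamma_m=L\max_a\sum_k|\delta_k(J_a)|,\qquad\Theta_a=\sum_k|\delta_k(J_a)|\,\mathbb E\phi_k(\mathbf y_a).$$
Admissibility gives $\gamma_m\le2\min(c_0/\ell^2,\tau Lm)$. Each $|\delta_k(J_a)|$ can be written as a sum, over $n\in W\cap J_a$, of nonnegative pieces of size at most $\tau(q_k[n]+1/K)$. On the piece indexed by $n$, use $\mathbb E\phi_k(\mathbf y_a)\le2\mathbb E\phi_k(\mathbf y_n)+L\,o_m(a)^2$. With (C.7), this yields
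$$\frac1m\sum_a\Theta_a\le2(P+\Delta)+\gamma_mO_m^2\lesssim U^2.$$
By (C.1) and Cauchy–Schwarz, the $a$th term of the second part is at most
$$\sqrt{2\gamma_m\Theta_a}\,\|\mathbf y_a-\mathbf y_{a-m}\|_{\mathbb E}+\tfrac12\gamma_m\|\mathbf y_a-\mathbf y_{a-m}\|_{\mathbb E}^2$$
in absolute value. Consequently,
$$|\bar Y_{2m}-\bar Y_m|\lesssim\beta\min(1,\sqrt{m/h})\,U+\sqrt{\gamma_m}\,U^2.\tag{C.9}$$
The same argument with $m=1$, and with $\mathbf y_{a+1}$ in place of $\mathbf y_{a-m}$, bounds $|\bar Y_1|$.

For $m\ge m_*$, only $0<a<T$ contributes to (C.8), and those terms do not depend on $m$. The differences therefore halve at each further doubling. Also $\bar Y_m\to Y(0,T)$ as $m\to\infty$.

We now sum (C.9). For $m\le h$, use $\sqrt{\gamma_m}\lesssim(c_0\tau Lm)^{1/4}$, which gives a geometric sum. For the $O(\ell)$ remaining scales up to $m_*$, use $\sqrt{\gamma_m}\lesssim\sqrt{c_0}/\ell$. We obtain
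$$\sup_m|\bar Y_m|,\quad|Y(0,T)|,\quad|\Delta-P|\ \le\ Z:=C\big(\sqrt B\,U+c_0^{1/4}U^2\big).\tag{C.10}$$
The last of these holds because $\Delta-P$ is exactly the part of $Y(0,T)$ involving the $\phi_k$, which we bounded separately.

### 5) Closing the estimate

Since $\mathbf y_{n-m_*}=\mathbf z$ for $n\in W$, Cauchy–Schwarz gives $\sum_{n\in W}\|\mathbf y_n-\mathbf z\|_{\mathbb E}\le\sqrt2\,TR$. Inequality (C.5) on $(0,T]$ gives
$$\tfrac12\|\mathbf u_T-\mathbf z\|_{\mathbb E}^2+\tau\sum_{n\in W}\mathbb E[f_G(\mathbf u_n)-f_G(\mathbf z)]\le\tfrac12r_0^2+E+Z.\tag{C.11}$$
The second term on the left is at least $P-\sqrt2\chi R$.

Next, sum (C.5) over all intervals $J_a$ and divide by $m$. Using
$$f_G(\mathbf y_a)-f_G(\mathbf y_n)\le\phi(\mathbf y_a)+\|\mathbf g\|\big(\|\mathbf y_a-\mathbf z\|+\|\mathbf y_n-\mathbf z\|\big),$$
we get
$$\tfrac12R_m^2\le P+2\sqrt2\chi R+\tfrac12r_0^2+E+Z.$$
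Together with (C.6), (C.10), and (C.11), this gives
$$U^2\lesssim r_0^2+\chi^2+B+(\chi+\sqrt B)U+c_0^{1/4}U^2.$$
For sufficiently small $c_0$, it follows that
$$U^2\lesssim r_0^2+\chi^2+B,\qquad E+Z\le\tfrac18(r_0^2+\chi^2)+CB.$$
Now (C.11) and $\|\mathbf e_T\|\lesssim\beta$ prove (A.1).

If $T\ge h$, then (C.1), (C.3), and Cauchy–Schwarz give
$$\tau\sum_{n\in W}\mathbb E[f_G(\mathbf w_n)-f_G(\mathbf u_n)]\le C\beta(\chi+\sqrt P+\beta)\le\tfrac18(r_0^2+\chi^2)+C'B.$$
Adding (C.11) proves (A.2). ∎

## Appendix D: Proof of Theorem 3

Changes of curvature are a known source of bias in local SGD [3], [4]. Here they form a narrow wedge, which turns each sideways oscillation into a displacement along its axis.

Put $T=|W|$, $r=\sqrt{\epsilon_w}$, and $\lambda=\max\{\mu,1/(2\tau T)\}$. By (4), $\mu\le\lambda\le L/2$ and $\frac12\le\lambda\tau T\le3$. All losses below are $\lambda$-strongly convex, so the loss bound follows from the distance bound. It also suffices to attain the terms of $X$ on separate problems.

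### 1) Construction

Call $A$ *balanced* if $K/4\le|A|\le3K/4$. We have $s_{\mathcal K\setminus A}=-s_A$. If $|A|<K/4$, then $s_A=s_{A\cup A'}-s_{A'}$ for a disjoint set $A'$ of size $\lfloor K/2\rfloor$, and both sets on the right are balanced. Restricting to balanced sets therefore loses only a constant factor.

Define
$$\Phi(u,v)=\max_{s,t\ge0}\big\{su+tv-\tfrac12(s+t)^2-\tfrac12t^2\big\}.$$
The quadratic penalty is $\frac13$-strongly convex. Hence $\Phi$ is convex and $3$-smooth, and its gradient is the maximizer. This gradient is $(u_+,0)$ if $v\le0$, and $(0,v/2)$ if $v\ge2u_+$.

Put $\Lambda=L/132$, $G=3\Lambda r$, and $\nu=G/(4L)$. For $\theta\in(0,1]$ and balanced $A$, let
$$f_G(x,y)=\frac\lambda2(x^2+y^2)+\Lambda\sum_{\pm}\Phi(\pm x-\theta y,\ \pm3x-\nu),$$
$$f_k(x,y)=f_G(x,y)+g_kx,\qquad g_k=G\big(1_A(k)-|A|/K\big).$$
The smoothness constant is at most $\lambda+66\Lambda\le L$. Also $\mathbf w^*=0$ and $G/4\le|g_k|\le G$.

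On the segment $y=0$, $\nu\le x\le r$, we have $\partial_yf_G=0$ and $\partial_xf_G=\lambda x+\frac32\Lambda(3x-\nu)$. The latter increases from at most $G/4$ to at least $G$. By symmetry in $x$, each $f_k$ has its minimizer within distance $r$ of the origin. Thus Assumption 3 holds.

Symmetry also gives
$$\lambda\le\partial_xf_G(x,y)/x\le L\qquad(x\ne0).\tag{D.1}$$
Since $\partial_yf_G\le\lambda y$, all iterates have $y\ge0$. In the region $|x|\le\nu/3$, $y\ge0$,
$$\nabla f_G=(\lambda x+p\operatorname{sgn}x,\ \lambda y-\theta p),\qquad p=\Lambda(|x|-\theta y)_+.\tag{D.2}$$

Use exact gradients, and renumber the slots so that $W=(0,T]$. Write $\mathbf w_n=(x_n,y_n)$. Let $\rho$ be the supremum of $\|\mathbf w_n\|$ over $0\le n\le T$, $\theta\in(0,1]$, and balanced $A$. A bar denotes the weighted mean of the local models within a slot.

### 2) Confinement

If some $|x_n|$, $0\le n\le T$, exceeds $\nu/6$ on one of these problems, then $\rho^2\gtrsim\epsilon_w$. This already gives the heterogeneity term of $X$. We show that it cannot happen for late $W$ under an eventually admissible schedule.

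By nonexpansiveness, local models with the same index $i<I$ are within $d=\alpha G/L$ of each other. If $\bar x\ge d$, all their first coordinates are nonnegative. Otherwise, all are at most $2d$. By (D.1), one update in slot $n$ therefore gives
$$\bar x^+\le\omega\max(\bar x,2d)-\eta G\,s_A(\{n\}).$$
Unroll this from the last update at which $\bar x\le2d$, and cut the resulting weighted sum into blocks of $M$ slots. In an admissible block, every unweighted partial sum is at most $c_0G/L$ in absolute value. By Abel summation, the block contributes at most $c_0G/L$ times its largest weight.

These weights decay by $\omega^{MI}\le e^{-2}$ per block. The contribution of the finitely many early slots tends to zero, uniformly in $A$, $\theta$, and $\lambda$. The same argument applies to $-\bar x$. Eventually $|\bar x|\le Cc_0G/L$, which is at most $\nu/6$ for small $c_0$.

We may therefore assume $|x_n|\le\nu/6$ for $0\le n\le T$ on all these problems. It remains to prove $\rho^2\gtrsim\epsilon_w\mathcal H(W)/\ell$.

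By (D.1), local models with $i<I$ satisfy $|x|\le\nu/6+\alpha G/L\le\nu/3$, so (D.2) applies. Put
$$\Pi_n=\eta\sum_k\sum_{i<I}q_k[n]\,p(\mathbf w_k^{n,i}).$$
We have $\bar y^+=(1-\eta\lambda)\bar y+\theta\eta\bar p$, $(1-\eta\lambda)^{IT}\ge1/64$, and $y_T\le\rho$. Hence $\bar y\le64\rho$ throughout $W$, and
$$\sum_{n\in W}\Pi_n\le\frac{64\rho}\theta,\qquad\Pi_n\ge\tau\Lambda\Big(\frac1I\sum_k\sum_{i<I}q_k[n]|x_k^{n,i}|-64\theta\rho\Big).\tag{D.3}$$

### 3) Local drift

In this region $|\partial_xf_G|\le G/12$. Each local step therefore moves $x$ by at least $\eta G/6$ in the direction of $-g_k$. Pairing the indices $i$ and $I-1-i$ gives
$$\frac1I\sum_{i<I}|x_k^{n,i}|\ge\frac{\eta(I-1)G}{24}.$$
Taking $\theta=(\tau LT)^{-1/2}$ in (D.3), we obtain
$$\rho^2\gtrsim\tau LT\alpha^2\epsilon_w.\tag{D.4}$$

### 4) Participation

Fix a balanced $A$, and put $S(J)=\tau G\,s_A(J)$. For $i<I$, (D.4) gives $|\bar x|\le\rho+\alpha r\lesssim\rho$. Summing the updates of $\bar x$ yields, for $0\le a<a'\le T$,
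$$|S((a,a'])|\le|x_a|+|x_{a'}|+\sum_{a<n\le a'}\Pi_n+C\rho\,\frac{a'-a}T.\tag{D.5}$$
The left side does not depend on $\theta$. Taking $\theta=1$ and using (D.3),
$$|S(J)|\lesssim\rho\qquad\text{for every interval }J\subseteq W.\tag{D.6}$$

Within slot $n$, (D.2) gives $|\bar x|\ge\frac12|x_{n-1}|-\alpha r-\Pi_n$ for every $i<I$. Inserting this into (D.3) gives
$$|x_{n-1}|\lesssim\theta\rho+\alpha r+h\Pi_n.\tag{D.7}$$

Fix $m\ge1$, and put $m'=\max(m,h)$ and $\sigma_a=|S(W\cap(a,a+m])|$. Outside the range $0\le a<T-m$, at most $2m$ of the $\sigma_a$ are nonzero. By (D.6), their squares sum to at most $Cm\rho^2$.

If that range is nonempty, put $\theta_0=\sqrt{m'/T}\le1$. For $\theta\in[\theta_0,1]$, we have $m/T\le\theta$, and (D.4) gives $\alpha r\lesssim\theta\rho$. For $a$ in the range, (D.5) and (D.7) then give
$$\sigma_a\le C(\theta\rho+\varpi_a),\qquad\varpi_a=h\Pi_{a+1}+h\Pi_{a+m+1}+\sum_{a<n\le a+m}\Pi_n.$$
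By (D.3), $\sum_a\varpi_a\lesssim m'\rho/\theta$. Hence the number of such $a$ with $\sigma_a>2C\theta\rho$ is $O(m'/\theta^2)$.

The $\sigma_a$ do not depend on $\theta$, so this count holds for all $\theta\in[\theta_0,1]$ simultaneously. Sum over the $O(\ell)$ dyadic values of $\theta$, using (D.6) for the largest terms. This gives
$$\sum_a\sigma_a^2\lesssim T\theta_0^2\rho^2+\ell m'\rho^2\lesssim\ell m'\rho^2.$$
Thus $\rho^2\gtrsim\epsilon_w(\tau L)^2\mathcal Q(W)/\ell$. With (D.4), this proves the heterogeneity bound.

### 5) Noise

Now set all $g_k=0$, and add independent symmetric noise $\pm\epsilon_v$ to the first coordinate of each gradient. For the loss $\frac\lambda2\|\mathbf w\|^2$, independence and $\lambda\tau T\le3$ give
$$\mathbb E\|\mathbf w_T\|^2\gtrsim\eta^2I\epsilon_v^2\sum_{n\in W}\sum_kq_k[n]^2.$$

For the remaining term, use the wedge with $\Phi(u,v)$ replaced by $\frac12u_+^2$. Then (D.2) holds for all $x$ and $y\ge0$, and (D.3) holds in expectation with $\rho=\mathbb Ey_T$.

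Fix a UE and a slot, and let $\Sigma_i$ be the sum of its first $i$ noise values. By (D.1), symmetry of $\Sigma_i$, and Khintchine's inequality,
$$\mathbb E|x^i|+\eta L\sum_{j<i}\mathbb E|x^j|\ge\mathbb E|x^0-\eta\Sigma_i|\ge\eta\,\mathbb E|\Sigma_i|\gtrsim\eta\epsilon_v\sqrt i.$$
Summing over $i<I$ and using $\alpha\le1$ gives $\frac1I\sum_{i<I}\mathbb E|x^i|\gtrsim\eta\epsilon_v\sqrt{I-1}$. With $\theta=(\tau LT)^{-1/2}$, (D.3) yields
$$\mathbb E\|\mathbf w_T\|^2\ge(\mathbb Ey_T)^2\gtrsim\eta^2IT\alpha\,\epsilon_v^2.$$
One of these two problems therefore attains $\epsilon_v^2\mathcal V(W)$ up to a constant. ∎

## Appendix E: Proof of Corollary 1

Suppose the schedule is eventually admissible. The lower bounds follow from Theorem 3. For the upper bounds, apply Theorem 2 with blocks of $M$ slots counted backward from $N$. Since $\omega^{MI}\le e^{-2}$, this gives $\mathcal D\lesssim\ell^2\mathcal D_0$. The bound on $\mathcal F$ then follows from Theorem 1 and $\mu\mathcal D_0\lesssim\mathcal F_0$.

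Next suppose that $\alpha\le c_0$ but the schedule is not eventually admissible. Then arbitrarily late intervals of $M$ slots contain an interval $J$ with $\tau L|s_A(J)|>c_0/\ell^2$ for some $A$. In Appendix D, either confinement fails and $\rho\gtrsim r$, or (D.6) gives $\rho\gtrsim r/\ell^2$. In both cases $\mathcal D\gtrsim\epsilon_w/\ell^4$.

Finally, let $\alpha>c_0$. Take $g_k$ as in Appendix D and $f_k(w)=\frac{\lambda_k}2w^2+g_kw$, with $\lambda_k\in\{L/2,L\}$ and exact gradients. Assumptions 1–3 hold, and
$$w_n=\vartheta_nw_{n-1}-\sum_kq_k[n]g_k\varphi(\lambda_k),\qquad\varphi(\lambda)=\eta\sum_{i<I}(1-\eta\lambda)^i,$$
where $0\le\vartheta_n\le1$. Consider the problem in which $\lambda_k=L$ exactly when $g_k>0$, and the problem with the opposite assignment. Their additive terms differ by at least $\frac G4[\varphi(L/2)-\varphi(L)]$. With $j=\min\{I-1,\lfloor1/(\eta L)\rfloor\}$,
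$$\varphi(L/2)-\varphi(L)\ge\frac{\eta^2L}2\sum_{i=1}^ji(1-\eta L)^{i-1}\gtrsim\frac{c_0^2}L.$$
So for every $n$, one of the two problems has $|w_{n-1}|+|w_n|\gtrsim r$. Hence $\mathcal D\gtrsim\epsilon_w$. ∎

## References

[1] C.-W. Fu and M.-L. Ku, "Energy-efficient federated learning for UAV communications," arXiv:2508.03171, 2025.

[2] A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi, and S. U. Stich, "A unified theory of decentralized SGD with changing topology and local updates," *ICML*, 2020.

[3] B. Woodworth, K. K. Patel, and N. Srebro, "Minibatch vs local SGD for heterogeneous distributed learning," *NeurIPS*, 2020.

[4] M. Glasgow, H. Yuan, and T. Ma, "Sharp bounds for federated averaging (local SGD) and continuous perspective," *AISTATS*, 2022.

[5] K. K. Patel, R. Islamov, S. U. Stich, A. Lucchi, E. Gorbunov, and L. Wang, "What's in a smoothness constant? Tighter rates for local SGD with bounded second-order heterogeneity," arXiv:2607.14731, 2026.

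[6] Y. J. Cho, J. Wang, and G. Joshi, "Towards understanding biased client selection in federated learning," *AISTATS*, 2022.

[7] B. Ying, Z. Li, and H. Yang, "Exact and linear convergence for federated learning under arbitrary client participation is attainable," *NeurIPS*, 2025.

[8] Y. J. Cho et al., "On the convergence of federated averaging with cyclic client participation," *ICML*, 2023.

[9] S. Wang and M. Ji, "A unified analysis of federated learning with arbitrary client participation," *NeurIPS*, 2022.

[10] Y. Lu, S. Y. Meng, and C. De Sa, "A general analysis of example-selection for stochastic gradient descent," *ICLR*, 2022.

[11] A. Koloskova, N. Doikov, S. U. Stich, and M. Jaggi, "On convergence of incremental gradient for non-convex smooth functions," *ICML*, 2024.

[12] K. Mishchenko, A. Khaled, and P. Richtárik, "Random reshuffling: Simple analysis with vast improvements," *NeurIPS*, 2020.

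[13] Z. Liu and Z. Zhou, "On the last-iterate convergence of shuffling gradient methods," *ICML*, 2024.

[14] Y. Kim, J. Cha, and C. Yun, "Incremental gradient descent with small epoch counts is surprisingly slow on ill-conditioned problems," arXiv:2506.04126, 2025.

[15] O. Shamir and T. Zhang, "Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes," *ICML*, 2013.

[16] Yu. Nesterov, "Semidefinite relaxation and nonconvex quadratic optimization," *Optim. Methods Softw.*, vol. 9, 1998.

[17] H. Mania et al., "Perturbed iterate analysis for asynchronous stochastic optimization," *SIAM J. Optim.*, vol. 27, 2017.

[18] O. Devolder, F. Glineur, and Yu. Nesterov, "First-order methods of smooth convex optimization with inexact oracle," *Math. Program.*, vol. 146, 2014.

[19] P. Friz and B. Seeger, "Besov rough path analysis," arXiv:2105.05978, 2021.
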